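\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The minimum error probability in estimating the number of superimposed sinusoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of the number of sinusoids, at most $K$, from $N$ samples in white Gaussian noise. The frequencies are unknown and may be arbitrarily close. Suppose the signal is at least $D$ noise standard deviations away from every signal with fewer sinusoids. For fixed $K$ and $D\ge\sqrt{2\ln N}$, we prove that the smallest worst-case error probability is, up to constant factors, the Gaussian tail probability at $D/2-\ln(N/K)/D+O(\ln D/D)$. Hence uniformly consistent estimation is possible if and only if $D-\sqrt{2\ln N}\to\infty$. This single condition covers high SNR, large samples and all joint limits. For $K=2$, no likelihood penalty that is linear in the model order attains it. We extend the analysis to an unknown noise level, to unbounded amplitude ratios, and to polynomially many sinusoids in groups of bounded size.
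\end{abstract}

\begin{IEEEkeywords}
model order selection, sinusoids in noise, minimum error probability, consistency, closely spaced frequencies.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns a classical model order selection (MOS) problem: deciding how many sinusoids are present in $N$ noisy samples. We judge a MOS algorithm by its error probability $p_e$, the probability that it returns a wrong number.

Many criteria are available. They include penalized likelihoods that are consistent for large $N$ \cite{Quinn,KH}, the maximum a posteriori rule \cite{Djuric}, and rules calibrated to a prescribed overestimation probability \cite{NK,Mariani}. Consistency at high signal-to-noise ratio (SNR) is treated for linear models in \cite{KK}.

Our starting point is the work of Kharin \cite{Kharin}. It notes that no algorithm minimizes $p_e$ for all signals at once, and tunes parametric families of penalties by an approximation to $p_e$. Its main consistency theorem \cite[Theorem 5]{Kharin} states that these algorithms, used with maximum likelihood (ML) frequency estimates, are consistent as either the SNR or $N$ tends to infinity. The sinusoids are well separated and fixed in number, and the tuning is restricted by the ratio of the weakest to the strongest energy. A further penalty \cite[Theorem 10]{Kharin} allows any fixed ratio.

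We replace these sufficient conditions by a necessary and sufficient one, and we find the smallest worst-case error probability $p^*$ of {\it any} algorithm. Let $D$ be a lower bound on the distance, in noise units, from the signal to the signals of lower order. For a bounded number of sinusoids with arbitrary frequencies, we prove that
\begin{equation}\label{intro}
\ln p^*=-\frac{(D^2-2\ln N)^2}{8D^2}+O(\ln D)
\end{equation}
uniformly in $N$ and $D\ge\sqrt{2\ln N}$, and that $p^*\to0$ exactly when $D-\sqrt{2\ln N}\to\infty$. Both statements follow from our main result, Theorem \ref{main}, which also covers a growing number of sinusoids. We do not treat the modulated sinusoids that \cite{Kharin} also allows.

Earlier results without frequency separation hold up to constant or logarithmic factors. They concern detection with known nuisance frequencies or none \cite{JN,Ostrovskii}, counting under bounded deterministic noise \cite{LZ}, and counting within one cluster at low noise \cite{Wen}. Sharp constants are known for detecting separated sinusoids \cite{CEL} and for selecting the nonzero entries of a Gaussian vector \cite{BNST}. The latter problem corresponds to frequencies on an orthogonal grid; the recent rule in \cite{Kharin26} also works on a grid. The Gaussian tail expression in Theorem \ref{main} and the boundary in Corollary \ref{grow} appear in \cite{BNST} for that selection problem. Our contribution is that they also govern counting, even when the frequencies are continuous and may collide. To our knowledge, this was not known.

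Section \ref{form} states the problem and Section \ref{design} defines the algorithm. Section \ref{perf} contains the error bounds and the consistency conditions. Section \ref{uneven} gives a version that needs neither $D$ nor the noise level. Section \ref{nonad} shows that linear penalties are strictly suboptimal. Technical proofs are collected in the appendices.

\section{Problem Formulation}\label{form}
We observe
\begin{equation}
x(t)=s(t)+\sigma n(t),\qquad s(t)=\sum_{i=1}^{\nu_0}a_i\cos(\omega_it-\varphi_i),\qquad t=0,\ldots,N-1,
\end{equation}
where the $n(t)$ are independent standard Gaussian variables. The frequencies are distinct and form a set $\Omega_0\subset[0,\pi]$. We assume $0\le\nu_0\le K$ and $N\ge4K$. Norms and inner products are those of $\mathbb R^N$, and $Q(y)=\Pr(n(0)>y)$.

For finite $\Omega\subset[0,\pi]$, let $V(\Omega)$ be the span of $\cos\omega t$ and $\sin\omega t$, $\omega\in\Omega$. Let $P_\Omega$ be the orthogonal projector onto it, and put $\mathcal M_k=\bigcup_{|\Omega|\le k}V(\Omega)$. The sum of the components of $s$ with frequencies in a set $G$ is denoted by $s_G$.

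{\it Definition}. The {\it margin} of the signal is
\begin{equation}
\Delta=\dist(s,\mathcal M_{\nu_0-1})/\sigma,\qquad \Delta=\infty\ \text{ if }\nu_0=0.
\end{equation}
Clearly $\|s_G\|/\sigma\ge\Delta$ for every nonempty $G\subset\Omega_0$. For frequencies well separated from each other and from $0$ and $\pi$, $\Delta^2$ is close to $N$ times the smallest SNR $a_i^2/2\sigma^2$ (see Lemma \ref{margin}).

To allow large $K$, fix an integer $1\le m\le K$ and a number $L$. A set $\Omega$ is {\it admissible} if $|\Omega|\le K$ and every closed interval of length $L/N$ contains at most $m$ of its points. If $m=K$, every set of at most $K$ frequencies is admissible, and $L$ is only a parameter of the algorithm. Define
\begin{equation}
p^*(D)=\inf_{\hat\nu}\ \sup\big\{\Pr(\hat\nu\ne\nu_0):\ \Omega_0\text{ admissible},\ \Delta\ge D\big\},
\end{equation}
where the infimum is over all algorithms that know $\sigma$. Let $p^\circ(D)\ge p^*(D)$ be the same quantity when $\sigma$ is unknown and the supremum also runs over $\sigma>0$.

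The constants $c,C,C_1,C_2$ depend only on $m$, and $C$ may change between occurrences. With $C_1\ge1$ large enough for Lemmas \ref{orth} and \ref{margin}, we assume throughout that
\begin{equation}
\varepsilon:=C_1\ln(eK)/L\le1/2.
\end{equation}
In particular, $L\ge2$.

\section{Algorithm Design}\label{design}
Call a set $\Gamma\subset[0,\pi]$ {\it narrow} if it has at most $2m$ points and diameter at most $L/N$. For $F\subset[0,\pi]$, define the scan statistic
\begin{equation}
T_F(v)=\sup\{\|P_\Gamma v\|:\ \Gamma\text{ narrow},\ \Gamma\cap F\ne\emptyset\},
\end{equation}
with $T_\emptyset=0$ and $T=T_{[0,\pi]}$. Thus $T^2(v)/2\sigma^2$ is the largest log-likelihood gain from fitting one narrow group of sinusoids to $v$.

Given thresholds $\tau,\tau_1>0$, the decision function and the estimate are
\begin{equation}\label{alg}
R(\nu)=\inf_{\Omega,f}\max\left\{\frac{T(x-f)}{\tau},\frac{T_\Omega(x-f)}{\tau_1}\right\},\qquad
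\hat\nu=\min\{\nu\le K:R(\nu)<\sigma\}.
\end{equation}
The infimum is over admissible $\Omega$ with $|\Omega|\le\nu$ and over $f\in V(\Omega)$. We put $\hat\nu=K$ if no order qualifies. Each $R(\nu)$ is Lipschitz in $x$, so $\hat\nu$ is measurable.

Selecting the smallest model whose residual passes a test is a known principle; see \cite{FMS} for change points and \cite{JN,LZ,Wen} for related spectral rules. Two features of \eqref{alg} make it sharp. First, it scans groups, so unresolved sinusoids pay only once for the search over frequency. Second, it uses a separate threshold near the fitted frequencies, where no such search is needed.

The estimate is nonincreasing in both thresholds. We will use the following {\it monotonicity property}: if two pairs of thresholds give $\hat\nu=\nu_0$, then so does every pair between them, even a data-dependent one.

\section{Consistency and performance analysis}\label{perf}
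\subsection{Properties of narrow groups of sinusoids}
The {\it clusters} of a finite frequency set are obtained by sorting it and cutting at every gap larger than $L/(2mN)$. The first lemma is a version of the near-orthogonality of cluster subspaces found in \cite{BDGY}.

\begin{lemma}\label{orth}
1) If $\Gamma,\Gamma'$ are disjoint sets of at most $2m$ frequencies each, $h\in V(\Gamma)$ and $h'\in V(\Gamma')$, then
\[
|\langle h,h'\rangle|\le\frac{C\|h\|\|h'\|}{N\dist(\Gamma,\Gamma')}.
\]
2) The clusters $\Gamma_1,\Gamma_2,\ldots$ of a union of two admissible sets are narrow. Any unit vectors $u_j\in V(\Gamma_j)$ satisfy $\sum_{j\ne i}|\langle u_i,u_j\rangle|\le\varepsilon$ for every $i$.
\end{lemma}

\begin{lemma}\label{tail}
If $F$ is covered by $J$ intervals of length $\pi/N$, then for $y>0$
\[
\Pr(T_F(n)\ge y)\le J\psi(y),\qquad\psi(y)=\big(L(1+y)\big)^ce^{-y^2/2}.
\]
\end{lemma}

\begin{lemma}\label{margin}
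If $\nu_0\ge1$ and the true frequencies are at least $L/N$ apart, then $\Delta\ge(1-\varepsilon)\min_i\|s_{\{\omega_i\}}\|/\sigma$.
\end{lemma}

These lemmas are proved in Appendix \ref{proofs}.

\subsection{Error probability of the algorithm}
\begin{theorem}\label{finite}
If $\Omega_0$ is admissible and $\Delta\ge2\tau_1+4\varepsilon\tau$, then algorithm \eqref{alg} satisfies
\begin{equation}\label{pe}
p_e\le N\psi(\tau)+\nu_0\psi(\tau_1)+\sum_GQ\big(\|s_G\|/\sigma-(1+4\varepsilon)\tau\big),
\end{equation}
where $G$ runs over the clusters of $\Omega_0$.
\end{theorem}
\begin{IEEEproof}
Take $\sigma=1$. By Lemma \ref{tail}, the event
\[
E=\{T(n)<\tau,\ T_{\Omega_0}(n)<\tau_1\}
\]
fails with probability at most $N\psi(\tau)+\nu_0\psi(\tau_1)$. On $E$, the candidate $(\Omega_0,s)$ gives $R(\nu_0)<1$, so $\hat\nu\le\nu_0$.

Suppose that $E$ occurs and $\hat\nu<\nu_0$. Then there are an admissible $\Omega$ with $|\Omega|<\nu_0$ and an $f\in V(\Omega)$ whose residual $v=x-f$ satisfies $T(v)<\tau$ and $T_\Omega(v)<\tau_1$. Let $\Gamma_j$ be the clusters of $\Omega_0\cup\Omega$. Put $h_j=s_{\Gamma_j}-f_{\Gamma_j}$ and $d=\max_j\|h_j\|$, and let $u_j=h_j/\|h_j\|$ when $h_j\ne0$. Since $\sum_jh_j=v-n$, Lemma \ref{orth} gives
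\begin{equation}\label{key}
\|h_j\|\le\langle v,u_j\rangle-\langle n,u_j\rangle+\varepsilon d.
\end{equation}
For the largest $h_j$ this yields $(1-\varepsilon)d\le2\tau$. Hence $d\le4\tau$.

Some cluster $\Gamma_j$ contains fewer points of $\Omega$ than of $\Omega_0$. For this cluster $s-h_j\in\mathcal M_{\nu_0-1}$, so $\|h_j\|\ge\Delta$. If $\Gamma_j$ met $\Omega$, both inner products in \eqref{key} would be less than $\tau_1$ in modulus. This would give $\|h_j\|<2\tau_1+4\varepsilon\tau\le\Delta$, a contradiction.

Therefore $\Gamma_j$ is a cluster $G$ of $\Omega_0$ itself, and $h_j=s_G$. Now \eqref{key} implies
\[
-\langle n,s_G\rangle/\|s_G\|>\|s_G\|-(1+4\varepsilon)\tau.
\]
The clusters of $\Omega_0$ are not random, so for each of them the left side is standard Gaussian. A union bound proves \eqref{pe}.
\end{IEEEproof}

Partial knowledge of the frequencies is easy to use. If they lie in a known set $F$ covered by $J$ intervals of length $\pi/N$, restrict $\Omega$ to $F$ and replace $T$ by $T_F$. The same proof gives \eqref{pe} with $J\psi(\tau)$ as its first term.

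\subsection{The minimum error probability}
\begin{theorem}\label{main}
Let $D\ge\sqrt{2\ln N}$, and put
\begin{equation}
\gamma=\frac D2-\frac{\ln(N/K)}{D},\qquad\delta=C_2\left(\frac{\ln(LD)}D+\varepsilon D\right),
\end{equation}
where $C_2=128(c+1)$. If $m=K$ or $KL\le N$, then
\begin{equation}\label{mainbound}
\frac1{14m}\min\{1,KQ(\gamma+\delta)\}\le p^*(D)\le3KQ(\gamma-\delta).
\end{equation}
The upper bound is attained by algorithm \eqref{alg} and holds without the condition on $m$ or $KL$.
\end{theorem}
\begin{IEEEproof}
Take $\sigma=1$. Note that $0\le\gamma\le D/2$ and $D>1.6$.

{\it Upper bound.} We prove a slightly more general statement. If $\delta/4\le\eta\le D/8$ and
\begin{equation}\label{range}
D-\gamma+\eta\le\tau\le D-\gamma+3\eta,\qquad D/2-3\eta\le\tau_1\le D/2-\eta,
\end{equation}
then
\begin{equation}\label{general}
p_e\le3KQ(\gamma-4\eta)\quad\text{whenever }\Delta\ge D.
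\end{equation}
Taking $\eta=\delta/4$ gives the upper bound, which is trivial if $\delta>D/2$.

We have $\tau\le3D/2$ and $4\varepsilon\tau\le\eta$. Thus Theorem \ref{finite} applies, and the sum in \eqref{pe} is at most $KQ(\gamma-4\eta)$. Next,
\[
e^{-\eta D/16}\le(LD)^{-2c-2},\qquad\max\{L(1+3D/2),\sqrt{2\pi}(1+D)\}\le(LD)^2.
\]
Together with the inequality $Q(y)\ge e^{-y^2/2}/(\sqrt{2\pi}(1+y))$ for $y\ge0$, this gives
\begin{equation}\label{absorb}
\big(L(1+3D/2)\big)^ce^{-\eta D/16}e^{-y^2/2}\le Q(y),\qquad0\le y\le D.
\end{equation}
Since $(D-\gamma)^2=\gamma^2+2\ln(N/K)$, we have $Ne^{-\tau^2/2}\le Ke^{-\gamma^2/2-\eta D/2}$. By \eqref{absorb}, $N\psi(\tau)\le KQ(\gamma)$. For $y=D/2-4\eta\ge0$ we have $\tau_1^2-y^2\ge\eta\tau_1\ge\eta D/8$. By \eqref{absorb} again, $\psi(\tau_1)\le Q(y)\le Q(\gamma-4\eta)$. This proves \eqref{general}.

{\it Lower bound.} The vectors $e_j(t)=\sqrt{2/N}\cos(2\pi jt/N)$, $1\le j<N/2$, are orthonormal. Put
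\[
M=\lfloor N/(4K)\rfloor\ge N/(8K),\qquad A=D/(1-\varepsilon).
\]
Let $B=K$ if $KL\le N$, and $B=1$ otherwise. In both cases $B\ge K/m$. Consider the index blocks $\{2bM+1,\ldots,2bM+M\}$, $0\le b<B$. Independently for each block, with probability $1/2$ we add to the signal one component $Ae_j$, with $j$ uniform in the block. Frequencies in different blocks are more than $1/K$ apart. Hence every resulting signal is admissible, and its margin is at least $D$ by Lemma \ref{margin}.

For one block, the likelihood ratio of ``occupied'' to ``empty'' is
\[
\Lambda=M^{-1}\sum_j\exp\big(A\langle x,e_j\rangle-A^2/2\big).
\]
The Bayes error of this binary problem is $p_1=\frac12\mathrm E\min\{1,1/\Lambda\}$, with the expectation taken for an occupied block. Condition on the occupied index. Its term in $\Lambda$ is at most $1$ with probability $q=Q(A/2-\ln M/A)$. The sum of the other terms is independent of it and has mean at most $1$, so it is at most $2$ with probability at least $1/2$. Thus $p_1\ge q/12$. Moreover, $\ln M\le D^2/2$ gives
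\[
\frac A2-\frac{\ln M}A\le\gamma+2\varepsilon D+\frac{\ln8}D\le\gamma+\delta.
\]

Errors in different blocks could cancel in the count, so we consider its parity. Let $\pi_b$ be the posterior probability that block $b$ is occupied. The $\pi_b$ are independent, and $\mathrm E|1-2\pi_b|=1-2p_1$. The posterior distribution factorizes, so $\mathrm E[(-1)^{\nu_0}\mid x]=\prod_b(1-2\pi_b)$. The Bayes error for the parity of $\nu_0$ is therefore $\frac12(1-(1-2p_1)^B)$. A correct count has the correct parity, whence
\[
p^*(D)\ge\tfrac12\big(1-e^{-Bq/6}\big)\ge\tfrac1{14}\min\{1,Bq\}.
\]
This proves the lower bound.
\end{IEEEproof}

\subsection{Unknown noise level}
When $\sigma$ is unknown, we replace it in \eqref{alg} by the ML estimate
\[
\hat\sigma=N^{-1/2}\inf\{\|x-f\|:\ f\in V(\Omega),\ \Omega\text{ admissible}\}.
\]
This amounts to multiplying both thresholds by $\hat\sigma/\sigma$.

\begin{lemma}\label{noise}
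If $\Omega_0$ is admissible, then
\[
\max\{\|n\|^2-4KT^2(n),\ \dist^2(n,\mathcal M_{2K})\}\le N\hat\sigma^2/\sigma^2\le\|n\|^2.
\]
If $N>6K$, then $\dist(n,\mathcal M_{2K})>0$ almost surely.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{proofs}.
\end{IEEEproof}

\begin{theorem}\label{unknown}
For $D\ge\sqrt{2\ln N}$,
\[
p^\circ(D)\le11K\,Q\big(\gamma-\delta-16D^2/\sqrt N-256KD^3/N\big).
\]
\end{theorem}
\begin{IEEEproof}
Put $\eta=\delta/4+4D^2/\sqrt N+64KD^3/N$. The bound is trivial unless $\eta\le D/8$, and then $D\le\sqrt N/32$. Use $\hat\sigma$ and the midpoints of the ranges \eqref{range}.

Gaussian concentration gives $|\,\|n\|-\sqrt N|\le2D$ except with probability $2e^{-D^2/2}\le4Q(\gamma)$. As in the previous proof, $T(n)<2D$ except with probability $KQ(\gamma)$. When both inequalities hold, Lemma \ref{noise} yields
\[
|\hat\sigma/\sigma-1|\le2D/\sqrt N+32KD^2/N\le\eta/(2D).
\]
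The rescaled thresholds then stay in \eqref{range}. Apply \eqref{general} to the smallest and the largest pair in \eqref{range}, and use monotonicity. The total error probability is at most $11KQ(\gamma-4\eta)$.
\end{IEEEproof}

\subsection{Consistency}
\begin{corollary}\label{fixed}
Let $K=m$ be fixed, so that the frequencies are unrestricted.

1) Formula \eqref{intro} holds uniformly in $N\ge4K$ and $D\ge\sqrt{2\ln N}$.

2) Along any sequence of pairs $(N,D)$,
\begin{equation}\label{iff}
p^*(D)\to0\quad\Longleftrightarrow\quad D-\sqrt{2\ln N}\to\infty.
\end{equation}

3) If $N>6K$, then \eqref{iff} also holds for $p^\circ$.
\end{corollary}
\begin{IEEEproof}
Choose $L$ so that $\varepsilon=1/(2D^2)$. Then $\delta=O(\ln D/D)$ and $\gamma=(D^2-2\ln N)/(2D)+O(1/D)$. Taking logarithms in \eqref{mainbound} proves part 1.

For $D\ge\sqrt{2\ln N}$, the quantity $(D^2-2\ln N)/(2D)$ lies between $D-\sqrt{2\ln N}$ and half of it, and $\delta$ is bounded. This proves part 2; smaller $D$ are covered because $p^*$ is nonincreasing.

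In part 3 only sufficiency needs proof. Passing to subsequences, we may assume that $N\to\infty$ or that $N$ is constant. In the first case, apply Theorem \ref{unknown} with $\min\{D,2\sqrt{\ln N}\}$ in place of $D$. In the second, take $\varepsilon=1/2$ and $\tau=\tau_1=\sqrt D$. By Lemma \ref{noise}, $\ln(\hat\sigma/\sigma)$ is bounded in probability uniformly in the signal. Theorem \ref{finite} and monotonicity then give $p^\circ\to0$.
\end{IEEEproof}

\begin{corollary}\label{grow}
Fix $m$, $0<\beta<1$ and $r>0$. Let $N\to\infty$, $K=N^{\beta+o(1)}$, $L=\ln^2N$ and $D^2=2r\ln N$. If $r>(1+\sqrt\beta)^2$, then both $p^*$ and $p^\circ$ equal
\[
N^{\beta-(r-1+\beta)^2/(4r)+o(1)}
\]
and tend to zero. If $r<(1+\sqrt\beta)^2$, both are bounded away from zero.
\end{corollary}
\begin{IEEEproof}
By monotonicity in $D$ we may assume $r\ge1$. Eventually $KL\le N$, and the corrections to $\gamma$ in Theorems \ref{main} and \ref{unknown} tend to zero. Also $\gamma^2/2=((r-1+\beta)^2/(4r)+o(1))\ln N$. It remains to note that
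\[
(r-1+\beta)^2-4r\beta=\big(r-(1+\sqrt\beta)^2\big)\big(r-(1-\sqrt\beta)^2\big).
\]
\end{IEEEproof}

\section{Amplitude unevenness}\label{uneven}
The bounds above are uniform in the amplitude ratios, but their thresholds use $D$. We now remove this dependence.

Let $K=m$ be fixed and $N>6K$. Choose any nondecreasing unbounded $g:[1,\infty)\to[1,\infty)$ with $g(2z)\le2g(z)$, for example $g(z)=1+\ln(1+\ln z)$. Run \eqref{alg} with $\hat\sigma$, with $L$ such that $\varepsilon=1/(2\ln N)$, and with
\begin{equation}\label{free}
\tau=2\tau_1=\sqrt{2\ln N}+g(\hat z),\qquad\hat z=\frac{\|x\|}{\hat\sigma\sqrt N}\ge1.
\end{equation}

\begin{theorem}\label{adapt}
Put $z=1+\|s\|/(\sigma\sqrt N)$. Algorithm \eqref{free} has $p_e\to0$ along every sequence of sample sizes, signals with $\nu_0\ge1$, and noise levels for which
\begin{equation}\label{adcond}
\big(\Delta-\sqrt{2\ln N}\big)/g(z)\to\infty.
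\end{equation}
It also has $p_e\to0$ if $\nu_0=0$ and $N\to\infty$.
\end{theorem}
\begin{IEEEproof}
We may again assume that $N\to\infty$ or that $N$ is constant. In the first case, Lemmas \ref{tail} and \ref{noise} give $\hat\sigma/\sigma=1+O_{\Pr}(N^{-1/2})$. In the second, $\ln(\hat\sigma/\sigma)=O_{\Pr}(1)$, and $z\to\infty$ because $\Delta\le z\sqrt N$.

The triangle inequality gives $|\hat z\hat\sigma/\sigma-(z-1)|\le\|n\|/\sqrt N$. As $z,\hat z\ge1$, it follows that $\ln(\hat z/z)$ and $\ln(g(\hat z)/g(z))$ are bounded in probability. Hence, in both cases, for each $\alpha>0$ there is a constant $b\ge1$ such that eventually, with probability at least $1-\alpha$,
\[
\sqrt{2\ln N}+g(z)/b\le\tau\hat\sigma/\sigma\le\sqrt{2\ln N}+bg(z).
\]
Let $y$ be either endpoint. Then $y\to\infty$, $L\le Cy^2$ and $y^2-2\ln N\ge y/b$. Thus $N\psi(y)\to0$ and $\psi(y/2)\to0$. Furthermore,
\[
\Delta-(1+4\varepsilon)y\ge\Delta-\sqrt{2\ln N}-3bg(z)-3\to\infty.
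\]
By Theorem \ref{finite}, the thresholds $(y,y/2)$ give a vanishing error probability. Monotonicity yields $\limsup p_e\le\alpha$.
\end{IEEEproof}

At bounded total SNR, condition \eqref{adcond} is exactly the threshold \eqref{iff}. In general, strong components raise the required margin only through $g$, which may grow arbitrarily slowly. By comparison, the penalty in \cite[Theorem 10]{Kharin} grows as a power of the largest likelihood increment.

If $g(z)=o(z)$, Theorem \ref{adapt} covers both limits in \cite[Theorem 5]{Kharin}, for any distinct frequencies in $(0,\pi)$ and any nonzero amplitudes. Indeed, as $N\to\infty$, $z$ is bounded and Lemma \ref{margin} shows that $\Delta$ has order $\sqrt N$. For fixed $N$, the $2\nu_0\times2\nu_0$ Hankel determinant is nonzero at $s$ and vanishes on the closure of $\mathcal M_{\nu_0-1}$. Thus $\Delta$ and $z$ both have order $1/\sigma$ as $\sigma\to0$.

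\section{Non-adaptive algorithms}\label{nonad}
With known $\sigma=1$, the generalized information criterion, which includes AIC, BIC and MDL, has the form
\begin{equation}\label{gic}
\hat\nu\in\arg\min_{0\le\nu\le K}\big\{\dist^2(x,\mathcal M_\nu)+\lambda_N\nu\big\}.
\end{equation}
No choice of the penalty reaches \eqref{iff}, even for two sinusoids.

\begin{theorem}\label{gicth}
Let $K=m=2$. For every sequence $\lambda_N$, the worst-case error probability of \eqref{gic} over the signals with $\Delta^2\ge2.1\ln N$ does not tend to zero as $N\to\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{proofs}.
\end{IEEEproof}
By \eqref{intro}, algorithm \eqref{alg} has polynomially small error probability on the same class.

\section{Conclusions}
We found the minimum worst-case error probability for counting sinusoids, up to constant factors and a small shift in the argument of a Gaussian tail. This gives an exact consistency condition without frequency separation. The constants are not optimized, and algorithm \eqref{alg}, like exact ML, requires a nonconvex search. We have not determined the sharp exponent for an unknown noise level when $KD^2$ is of order $N$ or larger.

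\appendices
\section{Preliminary results}
The first lemma is a Nikolskii-type inequality. The idea of averaging a recurrence over its step size is taken from \cite{CKPS}; see also \cite{JN} for related inequalities.

\begin{lemma}\label{point}
There is a constant $a=a(m)>0$ such that every sum $h$ of at most $2m$ sinusoids satisfies $|h(t)|\le Ce^{at/N}\|h\|/\sqrt N$ for all integers $t\ge0$.
\end{lemma}
\begin{IEEEproof}
Write $h(t)=\sum_{j=1}^pc_je^{\mathrm i\theta_jt}$ with $p=4m\le N$, and let $S$ be the shift operator. For every integer $k\ne0$, the operator $\prod_j(S^k-e^{\mathrm ik\theta_j})$ annihilates $h$. Hence
\begin{equation}\label{rec}
|h(t)|\le\sum_{l=1}^p\binom pl|h(t+lk)|.
\end{equation}
First let $0\le t<N$. The claim is trivial if $N\le2p$. Otherwise put $k_0=\lfloor(N-1)/(2p)\rfloor\ge N/(4p)$. For one choice of the sign of $k$, all points in \eqref{rec} with $1\le|k|\le k_0$ lie in $[0,N-1]$. Applying the Cauchy--Schwarz inequality and averaging over these $k$ gives $|h(t)|^2\le4^pp\|h\|^2/k_0$.

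For $t\ge N$, use \eqref{rec} with $k=-\lfloor N/p\rfloor$. Each extension of the time interval by $|k|\ge N/(2p)$ samples multiplies the maximum of $|h|$ by at most $2^p$.
\end{IEEEproof}

The second lemma uses the classical device of cascading notch filters.

\begin{lemma}\label{window}
For disjoint finite $\Gamma,\Gamma'\subset[0,\pi]$ there is $w\in[0,1]^N$ such that $\sum_tw(t)h(t)h'(t)=0$ for all $h\in V(\Gamma)$, $h'\in V(\Gamma')$, and
\[
\sum_t(1-w(t))\le4\pi\sum_{\omega\in\Gamma,\,\omega'\in\Gamma'}|\omega-\omega'|^{-1}.
\]
\end{lemma}
\begin{IEEEproof}
Each pair $(\omega,\omega')$ contributes to $hh'$ the frequencies $|\omega-\omega'|$ and $\min\{\omega+\omega',2\pi-\omega-\omega'\}$. Both lie in $[|\omega-\omega'|,\pi]$. For each such frequency $\theta$, put $k=\lceil\pi/(2\theta)\rceil$, so that $\pi/2\le k\theta\le\pi$. The weights
\[
(1,\,-2\cos k\theta,\,1)/(2-2\cos k\theta)
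\]
at the points $0,k,2k$ form a probability distribution whose Fourier transform vanishes at $\pm\theta$.

Let $W\le\sum_\theta2\pi/\theta$ be the sum of the lengths $2k$. If $W\ge N$, take $w=0$. Otherwise let $w$ be the convolution of all these distributions with the indicator of $\{0,\ldots,N-W-1\}$. Then $w\in[0,1]^N$, its sum is $N-W$, and its Fourier transform vanishes at every $\pm\theta$.
\end{IEEEproof}

\section{Proofs}\label{proofs}
\subsection{Proof of Lemma \ref{orth}}
With $w$ from Lemma \ref{window}, we have $\langle h,h'\rangle=\sum_t(1-w(t))h(t)h'(t)$. Lemma \ref{point} gives part 1.

Any $2m+1$ consecutive points of a cluster would lie in an interval of length $L/N$. One of the two admissible sets would then have $m+1$ points there, which is impossible. So every cluster has at most $2m$ points and is narrow. There are at most $2K$ clusters. When numbered in increasing order, they satisfy $\dist(\Gamma_i,\Gamma_j)\ge|i-j|L/(2mN)$. Part 1 bounds the required sum by $CL^{-1}\sum_{j\le2K}1/j$, which is at most $\varepsilon$ for large $C_1$.

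\subsection{Proof of Lemma \ref{tail}}
By the union bound we may take $J=1$. All narrow sets meeting $F$ then lie in an interval $I$ of length $4L/N$. Let $U$ be the set of unit vectors in the spaces $V(\Gamma)$ with $\Gamma\subset I$ and $|\Gamma|\le2m$. We have $T_F(n)\le\sup_{u\in U}\langle n,u\rangle$.

{\it Covering $U$.} Write $u\in U$ as $u(t)=\sum_{j=1}^pc_je^{\mathrm i\theta_jt}$, where $p=4m$ and the $\theta_j$ are $\pm\omega_1,\ldots,\pm\omega_{2m}$ with $\omega_l\in I$. Repetitions are allowed. Put $\varrho=e^{-(a+1)/N}$ and $\alpha_j=\varrho e^{\mathrm i\theta_j}$. By Lemma \ref{point}, the function
\[
H(\zeta)=\sum_{t\ge0}u(t)\varrho^t\zeta^t=\sum_j\frac{c_j}{1-\alpha_j\zeta}
\]
has norm at most $C$ in $L^2$ of the unit circle with normalized measure. The Takenaka--Malmquist functions
\[
\phi_j(\zeta)=\frac{\sqrt{1-\varrho^2}}{1-\alpha_j\zeta}\prod_{l<j}\frac{\zeta-\bar\alpha_l}{1-\alpha_l\zeta},\qquad1\le j\le p,
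\]
are orthonormal in this space \cite{NG}. They therefore span the $p$-dimensional space of rational functions with denominator $\prod_j(1-\alpha_j\zeta)$ and numerator of degree less than $p$. Thus $H=\sum_jb_j\phi_j$ with $\|b\|\le C$.

On the circle, the logarithmic derivative with respect to $\theta_l$ of each factor $1-\alpha_l\zeta$ or $\zeta-\bar\alpha_l$ has modulus at most $\varrho/(1-\varrho)\le N$. Hence $\|\partial\phi_j/\partial\theta_l\|_{L^2}\le2N$, however close the frequencies are. The linear map recovering $(u(t))_{t<N}$ from $H$ has norm at most $e^{a+1}$.

So $u$ is a $C$-Lipschitz function of $(b,N\omega_1,\ldots,N\omega_{2m})$. These $10m$ real parameters range over a set of diameter at most $CL$. Consequently, for $0<\eta\le1$, the set $U$ splits into at most $(CL/\eta)^{10m}$ pieces of diameter at most $\eta$.

{\it The tail bound.} Fix $\eta=L^{-1}(1+y)^{-2}$, and let $Z$ be the supremum of $\langle n,u\rangle$ over one piece. Dudley's entropy inequality \cite[Ch. 13]{BLM} gives
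\[
0\le\mathrm EZ\le C\int_0^\eta\sqrt{\ln(CL/v)}\,\mathrm dv\le C\sqrt{L\eta}=\frac C{1+y}.
\]
Gaussian concentration \cite[Ch. 5]{BLM} states that $\Pr(Z\ge\mathrm EZ+v)\le e^{-v^2/2}$ for $v\ge0$. Hence
\[
\Pr(Z\ge y)\le e^{-y^2/2+y\mathrm EZ}\le Ce^{-y^2/2}.
\]
Summing over the pieces and using $L\ge2$ proves the lemma.

\subsection{Proof of Lemma \ref{margin}}
Number the true frequencies in increasing order. Let $f\in V(\Omega)$, where $\Omega$ is any set with $|\Omega|<\nu_0$. Assign each $\omega\in\Omega$ to a nearest true frequency. If $\omega$ is assigned to $\omega_j$, then $|\omega-\omega_i|\ge|i-j|L/(2N)$ for every $i$.

Let $\mathcal I\ne\emptyset$ be the set of indices that receive no point. For every other index, mark one assigned point. At most $|\mathcal I|-1$ points of $\Omega$ remain unmarked.

Put $Y=N\ln(eK)/L$. For $i\in\mathcal I$, consider the sum of $|\omega-\omega_i|^{-1}$ over $\Gamma'=(\Omega_0\cup\Omega)\setminus\{\omega_i\}$. The true frequencies contribute at most $2Y$, and the marked points at most $4Y$. Each unmarked point contributes at most $4Y$ in total over all $i\in\mathcal I$. Hence the sum is at most $10Y$ for some $i\in\mathcal I$.

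For this $i$, apply Lemma \ref{window} to $\{\omega_i\}$ and $\Gamma'$, and put $h=s_{\{\omega_i\}}$. Since $\omega_i\notin\Omega$, we have $s-f-h\in V(\Gamma')$. With Lemma \ref{point}, this gives
\[
\|s-f\|\,\|h\|\ge\langle s-f,wh\rangle=\sum_tw(t)h^2(t)\ge(1-CY/N)\|h\|^2.
\]
For large $C_1$ we have $CY/N\le\varepsilon$, which proves the lemma.

\subsection{Proof of Lemma \ref{noise}}
Take $\sigma=1$. The choice $f=s$ gives the upper bound. For any candidate $f$, write $s-f=\sum_jh_j$ over at most $2K$ clusters. Lemma \ref{orth} gives $\|s-f\|^2\ge\frac12\sum_j\|h_j\|^2$. Therefore
\[
\|x-f\|^2\ge\|n\|^2+\sum_j\big(\tfrac12\|h_j\|^2-2T(n)\|h_j\|\big)\ge\|n\|^2-4KT^2(n).
\]
The other lower bound holds because $f-s\in\mathcal M_{2K}$.

Every vector in $\mathcal M_{2K}$ solves a recurrence $\prod_{j=1}^{2K}(S^2-2\cos\omega_j\,S+1)h=0$. The set of all such solutions in $\mathbb R^N$ is closed, since the frequencies range over a compact set. It is smoothly parametrized by $2K$ frequencies and $4K$ initial values, so it has measure zero if $N>6K$.

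\subsection{Proof of Theorem \ref{gicth}}
Choose $L$ so that $\varepsilon=1/(2\ln N)$. Let $F_0$ and $F_1$ be the intervals centered at $\pi/2$ with half-widths $L/N$ and $N^{-1/4}$.

{\it The signal.} Let
\[
s(t)=A\sqrt{2/N}\sum_\pm\cos\Big(\Big(\frac\pi2\pm\frac{3\pi}{2N}\Big)\Big(t-\frac{N-1}2\Big)\Big),
\]
with $A>0$ chosen so that $\|s\|^2=3.9\ln N$. The Dirichlet kernel formula gives $\|s\|^2/A^2\to2-4/(3\pi)$. Uniformly over $\omega=\pi/2\pm(3\pi/2+2y)/N\in F_0$ with $y\ge-3\pi/4$, it also gives
\[
\|P_{\{\omega\}}s\|/A=|\chi(y)|+o(1),\qquad\chi(y)=\frac{\sin y}y-\frac{\cos y}{y+3\pi/2}.
\]
For $|y|\le\pi/2$, we have
\[
0<\chi(y)\le1-\frac{y^2}7-\frac{1-y^2/2}{2\pi}\le1-\frac1{2\pi}.
\]
For the remaining $y$, the Cauchy--Schwarz inequality gives $\chi^2(y)\le4/\pi^2+16/(9\pi^2)<(1-1/(2\pi))^2$. If $|\Omega|\le2$ and $\Omega$ misses $F_0$, then $\|P_\Omega s\|=o(1)$ by Lemma \ref{orth}. Since
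\[
\frac{(1-1/(2\pi))^2}{2-4/(3\pi)}<0.45,
\]
we obtain $\sup_\omega\|P_{\{\omega\}}s\|^2\le0.45\|s\|^2$ for large $N$. Hence $\Delta^2\ge0.55\|s\|^2>2.1\ln N$.

{\it The penalty.} Suppose that the error probability of \eqref{gic} on pure noise tends to zero; otherwise there is nothing to prove. The random inequalities below hold with probability tending to one.

We have $\sup_{|\Omega|\le j}\|P_\Omega n\|^2\le j\lambda_N$ for $j=1,2$. The Fourier coefficients of $n$ are independent, so the case $j=1$ forces $\lambda_N\ge(2-o(1))\ln N$. The laws of $n$ and $(1+N^{-2/3})n$ have Kullback--Leibler divergence $O(N^{-1/3})$. By Pinsker's inequality, the case $j=2$ improves to
\begin{equation}\label{slack}
\sup_{|\Omega|\le2}\|P_\Omega n\|\le\sqrt{2\lambda_N}/(1+N^{-2/3}).
\end{equation}

{\it Failure for $x=s+n$.} By Lemma \ref{tail},
\[
T^2(n)\le(2+o(1))\ln N,\qquad T_{F_1}^2(n)\le(1.5+o(1))\ln N,\qquad T_{F_0}^2(n)=o(\ln N).
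\]
Thus $\|P_{\{\omega\}}x\|^2$ is at most $(2+o(1))\ln N$ for all $\omega$, and at most $1.8\ln N$ for $\omega\in F_1$. Consider any $\Omega$ with $|\Omega|\le2$.
\begin{itemize}
\item If $\Omega$ is narrow, then $\|P_\Omega x\|^2\le(3.9+o(1))\ln N$, whether or not it meets $F_0$.
\item If $\Omega$ is not narrow and meets $F_1$, Lemma \ref{orth} bounds $\|P_\Omega x\|^2$ by $1+o(1)$ times the sum of the two single-frequency values. This is at most $(3.8+o(1))\ln N$.
\item If $\Omega$ misses $F_1$, then $\|P_\Omega s\|=O(N^{-3/4}\sqrt{\ln N})$ by Lemma \ref{orth}. This is smaller than the gap between $\sqrt{2\lambda_N}$ and the right side of \eqref{slack}.
\end{itemize}
Therefore $\sup_{|\Omega|\le2}\|P_\Omega x\|^2<2\lambda_N$, and \eqref{gic} prefers order $0$ to the true order $2$. Its error probability at $s$ tends to one.

\end{document}
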